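# An exact penalty method with contractible sublevel sets for weak linear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study weak linear bilevel programs in which the leader's set is a polytope and the follower's feasible sets are nonempty and uniformly bounded. Known exact penalties lead to disjoint bilinear programs whose sublevel sets can have exponentially many components. We construct an exact penalty of polynomial size, again a disjoint bilinear program, whose nonempty sublevel sets are all contractible, with high probability over a random choice of small integer weights. A variant with one square term keeps this property and, for every choice of weights, has no non-global local minimizer. For rational data both programs can be written down in polynomial time. The square cannot be avoided unless NP = coNP, and a deterministic polynomial-time construction of such a bilinear program would imply NP ⊆ SPP.

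**Keywords** Weak linear bilevel programming · Exact penalty · Disjoint bilinear programming · Sublevel sets

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60

## 1 Introduction

Our subject is the weak, or pessimistic, linear bilevel problem

$$F^*=\min_{x\in X}F(x),\qquad F(x)=c_1^Tx+v(x),\qquad v(x)=\max_{y\in\Psi(x)}d_1^Ty, \tag{1}$$

in which $\Psi(x)$ denotes the solution set of

$$\min_{y\in Y(x)}d_2^Ty,\qquad Y(x)=\{y\ge0\mid Ax+By\le b\}. \tag{2}$$

The dimensions are $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $b\in\mathbb R^q$.

*Remark 1* A sublevel set of a minimization problem consists of the feasible points with objective value at most a given number. We say that the problem has *contractible sublevel sets* if each nonempty one can be deformed within itself to a point. Convex programs have this property. It excludes separated valleys, and also the loops and higher-dimensional holes that saddle points create. It does not follow from the absence of non-global local minimizers (Example 2).

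Aboussoror and Mansouri [1] introduced an exact penalty for (1). Zheng, Wan, Sun and Zhang [20] gave a variant, the disjoint bilinear program

$$\min\{c_1^Tx+kd_2^Ty+(b-Ax)^Tu\mid x\in X,\ y\in Y(x),\ u\in U_k\}, \tag{3}$$

where $U_k=\{u\ge0\mid B^Tu\ge d_1-kd_2\}$. Their main result [20, Theorems 3 and 4] is that, for large $k$, minimizing over $(y,u)$ gives $F(x)$, so global solutions of (3) solve (1). Later, Zeng [19] reduced the weak problem to an optimistic one, and Henke et al. [8] removed coupling constraints. Stein and Zemkoho [16] obtained a nonconvex quadratic program without a penalty parameter. Kalmoun [9] determined parameters for which a gap penalty preserves local minimizers when the lower level is strongly monotone.

Any formulation whose minimum over the auxiliary variables equals $F(x)$ inherits the separated valleys of $F$, and there can be $2^n$ of them (Example 1). We show that exactness and polynomial size are compatible with removing all of them, along with all other topology of the sublevel sets. Under the assumptions of [20], we prove the following.

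- There is an exact disjoint bilinear penalty whose size is polynomial in that of (1) and in a parameter $\nu$. It has contractible sublevel sets with probability at least $1-2^{-\nu}$ (Theorems 1 and 2).
- A variant with one square term has the same property. Moreover, every one of its *local* minimizers gives a *global* solution of (1), whatever the random choices (Theorem 3).
- Complexity theory limits the removal of the square and of the randomness (Theorems 4 and 5).

We know of no earlier polynomial-size formulation of (1) with contractible sublevel sets. The closest idea we know is that of Letourneau et al. [10], who use mixtures of product measures to remove non-global local minima in polynomial optimization over a cube. We borrow the 0–1 encoding of complementarity [7, 4], concave penalties for integrality [13], Balas's homogenization [3], isolation by random weights [17, 11], and continuous descent in the sense of [5]. Our results give no polynomial-time solution method. Even finding a local minimizer is NP-hard for quadratic programs [2] and linear bilevel programs [12], and we use the conic viewpoint of those hardness proofs.

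Section 2 builds the penalized problems, and Sect. 3 proves their properties. Section 4 contains an algorithm and two examples, and Sect. 5 concludes.

## 2 Penalty method

The following hypotheses are in force from now on.

**Assumptions**

(A1) The sets $Y(x)$, $x\in X$, are nonempty and have a bounded union.

(A2) $X$ is a nonempty polytope.

The data may be real. For statements about running time they are rational, and are scaled to integers.

We start from the inner problem of [20],

$$\max_{y\in Y(x)}(d_1-kd_2)^Ty, \tag{4}$$

whose dual has feasible set $U_k$. The first lemma is essentially known [1, 20]. We prove it in the form needed here.

**Lemma 1** *There is $k_0\ge0$ such that, for $k>k_0$ and $x\in X$, every solution $y$ of (4) satisfies $y\in\Psi(x)$ and $d_1^Ty=v(x)$. For integer data one may take $k_0=\Delta_B\|d_1\|_1$, where $\Delta_B\ge1$ bounds the absolute values of the minors of $B$.*

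*Proof* The reduced costs of each basis of $[B\ I]$ are affine in $k$ and independent of $x$. Choose $k_0$ so that none changes sign on $(k_0,\infty)$. For integer data each reduced cost is a fixed multiple of $(kd_2-d_1)^T\zeta$, with $\zeta$ integer and $\|\zeta\|_\infty\le\Delta_B$. Hence the stated value works.

The signs of the reduced costs of an optimal basis determine the solution set. Thus a solution $y$ for one $k>k_0$ is a solution for all such $k$. Letting $k\to\infty$ shows that $y\in\Psi(x)$. Comparison with the other points of $\Psi(x)$ gives $d_1^Ty=v(x)$. □

Fix $k>k_0$, put $N=m+q$, and write

$$\tilde y=(y,\ b-Ax-By),\qquad \tilde u=(B^Tu+kd_2-d_1,\ u).$$

Let $M\ge1$ bound the entries of $\tilde y$ for $x\in X$, $y\in Y(x)$, and those of $\tilde u$ at the vertices of $U_k$. Define the polytope

$$R=\{r=(x,y,u,\sigma)\mid x\in X,\ 0\le\tilde y\le M\sigma,\ 0\le\tilde u\le M(\mathbf 1-\sigma)\}.$$

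Call $\tau\in\{0,1\}^N$ *admissible* if the face $R(\tau)=\{r\in R\mid\sigma=\tau\}$ is nonempty. By complementary slackness, $y$ solves (4) at every point of such a face, so $c_1^Tx+d_1^Ty=F(x)$ there. By duality, every $x\in X$ occurs in some $R(\tau)$. In particular, (1) has a solution.

Choose $\Gamma\ge2$ so that distinct values of $c_1^Tx+d_1^Ty$ at vertices of $R$ differ by at least $1/\Gamma$. Set

$$\ell(r)=8\Big[2^N\Gamma(c_1^Tx+d_1^Ty)+\sum_{i=1}^N2^{i-1}\sigma_i\Big],\qquad \theta(\tau)=\min_{R(\tau)}\ell .$$

The last sum only breaks ties. The values $\theta(\tau)$ of distinct admissible vectors differ by at least 8. The least one, $\theta^*=\theta(\tau^*)$, is attained only at points whose $x$-part solves (1), and

$$0\le \frac{\theta^*}{2^{N+3}\Gamma}-F^*<\frac1\Gamma. \tag{5}$$

Fix $\Lambda\ge5+\max_R|\ell|$ and a positive integer $\nu$. Draw $N+\nu$ *weight vectors* $w^i$ independently and uniformly from $\{1,\dots,2N\}^N$. We form the following *copies*, each with a polytope $R_j$.

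- Copy $0$ has $R_0=R$ and offset $e_0=0$.
- For each $i$, each $\beta\in\{0,\dots,2N^2\}$ and each $e\in\{2,4\}$, there is a copy with $R_j=\{r\in R\mid(w^i)^T\sigma\le\beta\}$ and offset $e_j=e$. Empty copies are discarded.
- Copy $*$ has $R_*=\{0\}$.

For $j\ne*$, the *pieces* of copy $j$ are the functions

$$\ell_{j\tau}(r)=\ell(r)+e_j+K\|\sigma-\tau\|_1,\qquad\tau\in\{0,1\}^N,$$

where $K$ is the penalty parameter. They are affine on $R_j$. Copy $*$ has one piece, the constant $\Lambda$. Let $f_j$ be the minimum of the pieces of copy $j$.

Choose $\Delta\ge1$ so that, for all possible weights, each $\sigma$-coordinate of a vertex of an $R_j$ is in $\{0,1\}$ or at distance at least $1/\Delta$ from this set. Put $K^*=2\Lambda\Delta$.

**Lemma 2** *Let $K\ge K^*$ and $j\ne*$. If $R_j$ meets $R(\tau)$, then $\min_{R_j}\ell_{j\tau}=\theta(\tau)+e_j$, and the minimum is attained only in $R(\tau)$. Otherwise $\ell_{j\tau}\ge\Lambda+5$ on $R_j$.*

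*Proof* At a vertex with $\sigma\ne\tau$ we have $\ell_{j\tau}\ge-(\Lambda-5)+K/\Delta\ge\Lambda+5$. If $R_j$ meets $R(\tau)$, it contains $R(\tau)$, and there $\ell_{j\tau}=\ell+e_j\le\Lambda-1$. □

We combine the copies in the polytope

$$Z=\Big\{z=(z_j,t_j)_j\ \Big|\ t_j\ge0,\ \sum_jt_j=1,\ z_j\in t_jR_j\Big\}.$$

The condition $z_j\in t_jR_j$ is expressed linearly by multiplying the right-hand sides of the inequalities of $R_j$ by $t_j$. Let $\sigma_j$ be the $\sigma$-part of $z_j$. Let $T$ be the cube of vectors $a=(a_j)_{j\ne*}$ with $a_j\in[0,1]^N$. Our first penalized problem is the disjoint bilinear program

$$\min_{z\in Z,\ a\in T}\ g(z,a)=\Lambda t_*+\sum_{j\ne*}\Big\{\ell(z_j)+e_jt_j+K\big[(\mathbf 1-a_j)^T\sigma_j+a_j^T(t_j\mathbf 1-\sigma_j)\big]\Big\}. \tag{6}$$

Writing $r_j=z_j/t_j$ when $t_j>0$, we have

$$f(z):=\min_{a\in T}g(z,a)=\sum_{j:\,t_j>0}t_jf_j(r_j).$$

This formula extends $f$ positively homogeneously to the cone generated by $Z$. For $p\in R_j$, let $[p]_j$ be the point of $Z$ with $t_j=1$ and $z_j=p$. If $\ell'$ is a piece of copy $j$, then for $s\ge0$ and $z$ in the cone,

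$$f(z+s[p]_j)\le f(z)+s\ell'(p)\quad\text{whenever } t_j=0\ \text{ or }\ f_j(r_j)=\ell'(r_j). \tag{7}$$

Indeed, $f_j\le\ell'$ and $\ell'$ is affine.

For the second problem, write $g(z,a)=g_0(z)+a^Tg_1(z)$ with $g_0,g_1$ linear. Let $\|\cdot\|$ be a multiple of the maximum norm for which $Z$ has diameter at most 1. Define

$$P=\{\xi=(z,z',\lambda)\mid z,z'\in Z,\ \|z-z'\|\le\lambda\le1\},$$
$$Q=\{\eta=(a,a',\mu)\mid 0\le a\le(1-\mu)\mathbf 1,\ 0\le a'\le\mu\mathbf 1\},$$
$$h(\xi,\eta)=(1-\mu)g_0(z)+a^Tg_1(z)+\mu g_0(z')+a'^Tg_1(z').$$

The function $h$ is affine in each block, and the vertices of $Q$ are 0–1 vectors. Choose $\gamma\in(0,1]$ so that distinct values of $h$ at pairs of vertices of $P$ and $Q$ differ by at least $\gamma$. The second penalized problem is

$$\min_{\xi\in P,\ \eta\in Q}\ G(\xi,\eta)=h(\xi,\eta)+\varepsilon(\lambda+\mu)^2. \tag{8}$$

*Remark 2* There are $O(N^2(N+\nu))$ copies. For integer data, take $k,M,\Gamma,\Lambda,\Delta,K$ and the divisor in the norm to be integers. Cramer's rule and Hadamard's inequality bound the coordinates and denominators of all vertices involved [14]. Distinct fractions with denominators at most $D$ differ by at least $D^{-2}$. Hence valid constants, including $\gamma$, can be computed in polynomial time.

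## 3 Main results

We begin with exactness, which does not depend on the random choices.

**Theorem 1** *Assume (A1), (A2) and $K\ge K^*$. For any weights, every local minimizer of $f$ on $Z$ is global and has value $\theta^*$. It satisfies $t_0=1$, and the part $(x,y)$ of $z_0$ consists of a solution $x$ of (1) and a response $y\in\Psi(x)$ with $d_1^Ty=v(x)$. In particular, this holds for every global solution of (6).*

*Proof* By Lemma 2, the piece $\ell_{0\tau^*}$ has minimum $\theta^*$, and every other piece of every copy is at least $\theta^*+2$. Thus the global minimizers are the points $[p]_0$ with $p$ minimizing $\ell$ on $R(\tau^*)$. They have the stated properties.

Let $z$ be a local minimizer and $\alpha=f(z)$. If $t_j=0$, moving towards $[p]_j$ shows that $\alpha\le\min f_j$. If $t_j>0$, we can move both ways along the line through $z$ and $[r_j]_j$, so $\alpha=f_j(r_j)$. In this case $r_j$ is also a local, hence global, minimizer of each piece active at $r_j$.

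Copy $*$ therefore gives $\alpha\le\Lambda$. If $t_0=0$, then $\alpha\le\theta^*$ and we are done. Otherwise Lemma 2 gives $\alpha=\theta(\tau)$ for some admissible $\tau$. Consider a copy with $\beta=2N^2$ and $e_j=2$, for which $R_j=R$. If $t_j>0$, then $\alpha=\theta(\tau')+2$ for some $\tau'$, contrary to the spacing of the values $\theta$. Hence $t_j=0$ and $\alpha\le\theta^*+2$, which forces $\alpha=\theta^*$. □

If $f(z)<\theta^*+2$, the first paragraph of this proof shows that $t_0>0$ and that $\ell_{0\tau^*}$ is active at $r_0$. For a global minimizer $z^*$, inequality (7) then gives

$$f((1-s)z+sz^*)\le(1-s)f(z)+s\theta^*\qquad(0\le s\le1,\ f(z)<\theta^*+2). \tag{9}$$

To treat the higher levels, call the weights *isolating* if each nonempty set

$$\Sigma_c=\{\tau\text{ admissible}\mid\theta(\tau)<c\},\qquad c\in\mathbb R,$$

has a unique element of minimum weight for at least one $w^i$. The isolation lemma [11] says that a uniform vector in $\{1,\dots,2N\}^N$ has a unique minimizer on a given nonempty subset of $\{0,1\}^N$ with probability at least $1/2$. There are at most $2^N$ nonempty sets $\Sigma_c$. The weights are therefore isolating with probability at least $1-2^{-\nu}$.

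**Lemma 3** *Let $K\ge K^*$ and let the weights be isolating. For $\alpha\ge\theta^*+1$, put $O=\{z\in Z\mid|f(z)-\alpha|<1/4\}$. There is a continuous map $H:O\times[0,1/2]\to Z$ with $H(z,0)=z$ such that, for $s>0$,*

$$f(H(z,s))<f(z),\qquad \|H(z,s)-z\|\le4\,[f(z)-f(H(z,s))].$$

*Proof* We first find a copy $j$, a piece $\ell'$ of it and a point $p\in R_j$ such that

$$\ell'(p)\le\alpha-1,\qquad\text{all other pieces of copy $j$ are at least $\alpha+1$ on $R_j$.} \tag{10}$$

If $\alpha\ge\Lambda+1$, take copy $*$. Suppose $\alpha<\Lambda+1$, so that the pieces in the last case of Lemma 2 exceed $\alpha+1$. If $\alpha\le\theta^*+7$, take copy $0$ and $\ell'=\ell_{0\tau^*}$.

Otherwise choose $e\in\{2,4\}$ such that $\alpha-e$ is at distance at least 1 from every $\theta(\tau)$. This is possible, since failure for both choices would give two values with a difference in $(0,4)$. The set $\Sigma_{\alpha-e}$ is nonempty, so some $w^i$ has a unique minimizer $\tau$ on it. Take the copy with these $i$ and $e$ and with $\beta=(w^i)^T\tau$. By Lemma 2, its piece $\ell_{j\tau}$ satisfies (10).

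The deformation first removes mass from copy $j$ if that mass is badly placed, and then adds mass at $p$. Put $\kappa(z)=0$ if $t_j=0$, and otherwise

$$\kappa(z)=t_j\min\{1,\max\{0,\,2(f_j(r_j)-\alpha)-1\}\}.$$

For $0\le s\le1/2$ define $s_1=\min\{s,\kappa(z)\}$, $s_2=s-s_1$, and

$$\bar t=1-s_1+s_2,\qquad H(z,s)=\frac{z-s_1[r_j]_j+s_2[p]_j}{\bar t}.$$

Terms with the factor $s_1$ are omitted when $t_j=0$. Since $0\le s_1\le t_j$, $\bar t\ge1/2$ and $R_j$ is bounded, $H$ is continuous and takes values in $Z$.

If $s_2>0$, then $s_1=\kappa(z)$. In that case either $s_1=t_j$, or $f_j(r_j)<\alpha+1$ and $\ell'$ is active at $r_j$ by (10). So (7) applies at $z-s_1[r_j]_j$. For all $s$ we obtain

$$\bar t\,[f(H(z,s))-f(z)]\le-s_1[f_j(r_j)-f(z)]-s_2[f(z)-\ell'(p)]\le-s/4.$$

Here we used that $s_1>0$ implies $f_j(r_j)>\alpha+1/2$. Finally,

$$\bar t\,[H(z,s)-z]=-s_1([r_j]_j-z)+s_2([p]_j-z)$$

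has norm at most $s$. □

Let $\phi$ be continuous on a compact metric space $W$. Call a point *regular* if it has a neighbourhood $O$ with a continuous map $H:O\times[0,s_0]\to W$, $s_0>0$, such that $H(\omega,0)=\omega$ and $\phi(H(\omega,s))<\phi(\omega)$ for $s>0$. Call a homotopy $E$ starting at the identity *descending* if $\phi(E(\omega,s))\le\phi(\omega)$ for all $\omega,s$. We need two standard topological facts.

**Lemma 4** (a) *If every point of $\{\phi\ge c\}$ is regular, some descending homotopy of $W$ ends in $\{\phi<c\}$.*

(b) *If a continuous surjection between nonempty compact semialgebraic sets has convex fibres, then one set is contractible if and only if the other is.*

*Proof* (a) Cover $C=\{\phi\ge c\}$ by finitely many sets $\{\chi_i>0\}$. Here $\chi_i\ge0$ is continuous, bounded by the corresponding $s_0$, and supported in an open set carrying a map $H_i$ as above. Extend $\omega\mapsto H_i(\omega,\chi_i(\omega))$ by the identity. This map ends a descending homotopy. It strictly lowers $\phi$ where $\chi_i>0$ and fixes all other points. The composition of these maps strictly lowers $\phi$ on $C$, by a uniform amount since $C$ is compact. Some iterate therefore maps $W$ outside $C$.

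(b) The fibres are connected, so one set is connected exactly when the other is. Smale's theorem [15] states that a proper surjection between connected, locally compact, locally contractible separable metric spaces, with contractible and locally contractible fibres, induces isomorphisms of all homotopy groups. Compact semialgebraic sets are triangulable, so Whitehead's theorem finishes the proof. □

**Theorem 2** *Assume (A1), (A2) and $K\ge K^*$. If the weights are isolating, an event of probability at least $1-2^{-\nu}$, then the disjoint bilinear program (6) has contractible sublevel sets.*

*Proof* By Lemmas 3 and 4(a), a descending homotopy for $f$ moves $Z$ into $\{f<\theta^*+1\}$. By (9), we can continue along segments to $z^*$. The resulting homotopy preserves every nonempty sublevel set of $f$ and contracts it to $z^*$. Now apply Lemma 4(b) to the projection of $\{g\le\alpha\}$ onto $\{f\le\alpha\}$. □

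Problem (6) may still have flat sets of non-global local minimizers, because $a_j$ is arbitrary when $t_j=0$. The square in (8) removes them without changing the conclusion of Theorem 2.

**Theorem 3** *Assume (A1), (A2), $K\ge K^*$ and $0<\varepsilon\le\gamma/50$.*

(i) *For any weights, every local minimizer of (8) is global. It has $\lambda=\mu=0$ and $z'=z$, and the $x$-part of $z_0$ is a global solution of (1).*

(ii) *If the weights are isolating, then (8) has contractible sublevel sets.*

*Proof* Minimizing $G$ over $(a,a')$ gives

$$\Theta(z,z',\lambda,\mu)=(1-\mu)f(z)+\mu f(z')+\varepsilon(\lambda+\mu)^2\ \ge\ \theta^*.$$

Equality holds exactly when $\lambda=\mu=0$ and $z=z'$ minimizes $f$.

(i) Let $(\xi,\eta)$ be a local minimizer, lying in the relative interior of the face $P'\times Q'$. Along this face the linear part of $G$ at $(\xi,\eta)$ vanishes and the quadratic part is nonnegative. Let $h_2$ be the bilinear part of $h$, and let $(\xi+\dot\xi,\eta+\dot\eta)\in P'\times Q'$. Nonnegativity in the direction $(\dot\xi,-\dot\eta)$ gives $h_2(\dot\xi,\dot\eta)\le\varepsilon(\dot\lambda-\dot\mu)^2$. Consequently,

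$$0\le G(\xi+\dot\xi,\eta+\dot\eta)-G(\xi,\eta)\le2\varepsilon(\dot\lambda^2+\dot\mu^2)\le4\varepsilon .$$

The square term lies in $[0,4\varepsilon]$, so $h$ varies by at most $8\varepsilon<\gamma$ on $P'\times Q'$. Thus $h$ is constant on the vertex pairs, and hence on the whole face. The nonnegative affine function $\lambda+\mu$ then attains its minimum over the face at a relative interior point, so it is constant too. Therefore $\mu$ equals its value at a vertex of $Q'$, that is, $\mu\in\{0,1\}$.

Suppose $\mu=1$. Then $G$ does not depend on $z$. Moving $(z,\lambda)$ towards $(z',0)$ shows that $\lambda=0$ and $z=z'$. Replacing $\eta$ by $(sa',(1-s)a',1-s)$ now preserves $h$ and lowers the square, a contradiction.

Hence $\mu=0$. The same argument with $z$ and $z'$ interchanged gives $\lambda=0$ and $z'=z$. Also $a$ minimizes $g(z,\cdot)$, so $G(\xi,\eta)=f(z)$.

Suppose that $z$ is not a local minimizer of $f$. Then some vertex $\bar a$ of $T$ satisfies $g(z,\bar a)=f(z)$ while $z$ does not minimize $g(\cdot,\bar a)$ on $Z$. Write $z$ as a convex combination of vertices with positive coefficients. One of them, $z^1$, is not optimal for $g(\cdot,\bar a)$. Let $z^2$ be an optimal vertex and put $d=z^2-z^1$. Then $z+sd\in Z$ for small $s>0$. The points $(z^i,z^i,0)$ and $(\bar a,0,0)$ are vertices of $P$ and $Q$, so $g(z+sd,\bar a)\le f(z)-s\gamma$. At the feasible point

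$$\big((z,\ z+sd,\ s),\ ((1-s)a,\ s\bar a,\ s)\big)$$

we obtain $G\le f(z)-(\gamma-4\varepsilon)s^2<f(z)$, a contradiction. So $z$ is a local minimizer of $f$, and Theorem 1 proves (i).

(ii) We show that every point of $W=P\times[0,1]$ with $\Theta>\theta^*$ is regular for $\Theta$. The points $z,z'$ have coefficients $1-\mu,\mu$. Call one with coefficient at least $1/2$ *heavy*, and the other *light*. The following three cases are exhaustive.

*Case 1: $f$ is at least $\theta^*+1$ at the heavy point.* Say this point is $z$; the other choice is treated identically. Replace $z$ by $H(z,s)$ from Lemma 3, and replace $\lambda$ by $\min\{1,\lambda+\|H(z,s)-z\|\}$. This preserves feasibility. Put $\delta=f(z)-f(H(z,s))$, which is positive for $s>0$. Nearby, the coefficient of $z$ is at least $1/3$, while the square term increases by at most $4\varepsilon\|H(z,s)-z\|\le16\varepsilon\delta$. Since $16\varepsilon<1/3$, the point is regular.

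*Case 2: $f$ is below $\theta^*+1$ at the heavy point and at least $\theta^*+2$ at the light point.* If the light coefficient is positive, decreasing it changes $\Theta$ at a rate below $-1+4\varepsilon<0$. By continuity this gives descent in a neighbourhood.

If the light coefficient is zero, note that $\lambda>0$ because $z\ne z'$. Move the light point a fraction $s$ towards the heavy one, and replace $\lambda$ by $(1-s)\lambda$. The square term falls by at least $s\varepsilon\lambda^2$. The other terms rise by at most $s$ times the light coefficient times a Lipschitz constant of $f$. This again gives descent in a neighbourhood.

*Case 3: the point lies in the open set $\Omega=\{f(z)<\theta^*+2,\ f(z')<\theta^*+2\}$.* Fix a minimizer $z^*$ of $f$. Move $(z,z',\lambda)$ a fraction $s$ towards $(z^*,z^*,0)$, keeping $\mu$ fixed. By (9), $\Theta$ falls by at least

$$s\big[(1-\mu)(f(z)-\theta^*)+\mu(f(z')-\theta^*)+\varepsilon\lambda^2\big].$$

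If the bracket is positive, the point is regular. Otherwise $\lambda=0$ and $z=z'$ minimizes $f$. Then $\mu>0$ and $\partial\Theta/\partial\mu=2\varepsilon\mu>0$, so decreasing $\mu$ proves regularity.

The set $\Omega$ contains all minimizers of $\Theta$. By compactness it contains $\{\Theta<\theta^*+\rho\}$ for some $\rho>0$. Lemma 4(a) gives a descending homotopy from $W$ into this set. Continue with the motion of Case 3 up to $s=1$, and then decrease $\mu$ to zero. This contracts every nonempty sublevel set of $\Theta$ within itself. Lemma 4(b), applied to the projection that forgets $(a,a')$, gives (ii). □

The last two theorems explain the square and the random weights. Both use the following instances.

Take a graph on $\{1,\dots,n-1\}$ with edge set $\mathcal E$, and a positive integer $c$. Let $X$ be given by $0\le x_i\le x_0\le1$. The follower maximizes $\sum y_{ij}$ subject to $0\le y_{ij}\le x_i$ and $y_{ij}\le x_j$ for $ij\in\mathcal E$. The leader's cost is $(2c-1)x_0+2\sum(2y_{ij}-x_i-x_j)$. Thus

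$$F(x)=(2c-1)x_0-2\sum_{ij\in\mathcal E}|x_i-x_j|. \tag{11}$$

For fixed $x_0$, the maximum of the sum is $x_0$ times the maximum cut size. If every cut has fewer than $c$ edges, then $F\ge x_0$. In this case $F^*=0$ and, by homogeneity, $0$ is the only local solution. Otherwise $F^*\le-1$ and $0$ is not a local solution. Deciding whether a cut of size at least $c$ exists is NP-complete.

Call a quadratic program over a product of rational polyhedra *one-sided* if it attains its minimum and its rational objective is affine in the first block and convex in the second. Every solvable rational disjoint bilinear program is one-sided. Problem (8) is convex in each block, with a Hessian of rank one in each.

**Theorem 4** *Suppose a polynomial-time algorithm assigns to each integer instance of (1) satisfying (A1) and (A2) a one-sided program and a rational affine map $\pi$. If $\pi$ sends every local minimizer to a local solution of (1), then NP = coNP.*

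*Proof* Write the program as $\min_{P\times Q}G$, and let $P(\eta)$ be the set of minimizers of $G(\cdot,\eta)$ on $P$. A *certificate* consists of $\eta\in Q$ and points $\xi_0,\dots,\xi_r\in P(\eta)$ forming an affine basis of the affine hull of $P(\eta)$, such that $\eta$ minimizes each $G(\xi_i,\cdot)$ on $Q$. By convexity, certificates can be checked with linear programming.

A rational quadratic program that attains its minimum has a minimizer of polynomial size [18]. Take $\eta$ from such a minimizer, and choose an affine basis of polynomial size in $P(\eta)$ [14]. Every $(\xi_i,\eta)$ is globally optimal, so a certificate of polynomial size exists.

For any certificate, let $\bar\xi$ be the barycentre of the $\xi_i$. We claim that $(\bar\xi,\eta)$ is a local minimizer. For $\xi\in P$, let $\xi'$ be its Euclidean projection onto $P(\eta)$. Hoffman's error bound [14] gives $c_0>0$ with

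$$G(\xi,\eta)-G(\xi',\eta)\ge c_0\|\xi-\xi'\|_2.$$

Since $G$ is affine in $\xi$, it follows that $G(\xi,\eta')\ge G(\xi',\eta')$ for all $\xi\in P$ and all $\eta'$ close enough to $\eta$. If $\xi$ is close to $\bar\xi$, then $\xi'$ is a convex combination of the $\xi_i$. Hence $G(\xi',\eta')\ge G(\xi',\eta)=G(\bar\xi,\eta)$, proving the claim.

For (11), a certificate of polynomial size with $\pi(\bar\xi,\eta)=0$ therefore exists exactly when every cut has fewer than $c$ edges. This puts a coNP-complete problem in NP. □

The class SPP consists of the languages whose characteristic function is a difference of two #P functions [6]. To our knowledge, whether NP ⊆ SPP is open. By (5), problem (6) meets the value requirement of the next theorem after its objective is divided by $2^{N+3}\Gamma$.

**Theorem 5** *Suppose a deterministic polynomial-time algorithm assigns to each integer instance of (1) satisfying (A1) and (A2) a rational disjoint bilinear program over polytopes. If this program always has contractible sublevel sets and optimal value in $[F^*,F^*+1/2]$, then NP ⊆ SPP.*

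*Proof* Apply the algorithm to (11). Minimizing over the second block gives a concave piecewise affine function $\phi$ on the first polytope. Put $S=\{\phi\le-1/2\}$. By Lemma 4(b), the Euler characteristic $\chi(S)$ equals 1 if a cut of size at least $c$ exists. Otherwise $S$ is empty and $\chi(S)=0$.

The Euler characteristic with compact supports is additive on semialgebraic sets. It equals $(-1)^d$ on a nonempty relatively open convex set of dimension $d$. For a nonempty face $C$, the part of its relative interior outside $S$ is empty if $C\subseteq S$. Otherwise this part is relatively open and convex, of dimension $\dim C$. Summing over faces gives

$$\chi(S)=\sum_{\emptyset\ne C\subseteq S}(-1)^{\dim C}.$$

Each face is encoded uniquely by the set of all constraints tight on it. Linear programming checks such a code and finds $\dim C$. It also computes $\max_C\phi$, after dualizing the minimization that defines $\phi$. Thus $\chi(S)$ is a difference of two #P functions. □

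## 4 The algorithm and examples

Theorem 3 yields a method that needs no update of the penalty parameter.

**Algorithm 1**

Step 0. Choose $\nu$ and draw the weight vectors.

Step 1. Compute the constants of Sect. 2, and form (8) with $K\ge K^*$ and $\varepsilon=\gamma/50$.

Step 2. Find a local minimizer of (8).

Step 3. Return the part $(x,y)$ of $z_0$.

The output is always a global solution of (1), together with a worst-case response of the follower.

*Remark 3* The difficulty lies in Step 2, which is NP-hard by (11). A Karush–Kuhn–Tucker point does not suffice in general unless NP = coNP, since such a point could serve as the certificate in the proof of Theorem 4. The constants have polynomial bit length but may be exponentially large. We report no numerical experiments.

*Remark 4* The minimizers of (6) and (8) represent the solutions of (1) belonging to $\tau^*$, and need not represent all solutions. Some selection is unavoidable, because the solution set of (1) can be disconnected, whereas a continuous image of a contractible set is connected.

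*Example 1* Let $X=[0,1]^n$, $Y(x)=\{y\ge0\mid y\le x,\ y\le\mathbf 1-x\}$, $d_2=0$, $c_1=\mathbf 1$ and $d_1=2n\mathbf 1$. Then

$$F(x)=\sum_ix_i+2n\sum_i\min\{x_i,1-x_i\}.$$

All $2^n$ vertices are strict local solutions, and only $0$ is global. We have $F\le n$ at the vertices and $F>n$ whenever some $x_i=1/2$. For every $k>0$, the sublevel set of (3) at level $n$ projects onto $\{F\le n\}$, so it has at least $2^n$ components. In contrast, every local minimizer of (8) returns $x=0$. With isolating weights, all nonempty sublevel sets of (6) and (8) are contractible.

*Example 2* Let $X$ be the standard simplex in $\mathbb R^3$, let $Y(x)=[0,\min_ix_i]$ and $d_2=0$, and let the leader's cost be $x_2+2x_3+6y$. Then

$$F(x)=\min\{6x_1+x_2+2x_3,\ \ 7x_2+2x_3,\ \ x_2+8x_3\}.$$

A local solution minimizes every affine function active there. The first function is minimized only at $(0,1,0)$, where the third is also active. The second and third are minimized only at $(1,0,0)$. Hence $(1,0,0)$ is the only local solution. Nevertheless, $\{F\le2\}$ contains the boundary of $X$ and misses the barycentre, where $F=3$. It retracts onto the boundary and is not contractible. Thus the property in Theorem 3(ii) is not a consequence of having only global local minimizers.

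## 5 Conclusion

Under the assumptions of [20], the weak linear bilevel problem has an exact disjoint bilinear penalty of polynomial size whose sublevel sets are contractible with high probability. A variant with one square term also makes every local minimizer global. Two questions remain: whether the number of copies can be reduced substantially, and for which classes of lower level problems isolating weights can be found deterministically.
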